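# Low Rank Tensor Learning with Local Consistency in Every Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-temporal models often require a tensor to be both low rank and smooth on a graph. A Laplacian penalty on one mode can be removed by a change of variables. With penalties on several modes the Hessian is a Kronecker sum, and existing relative-error guarantees deteriorate with its condition number $\kappa$. We remove this dependence. For any positive definite Kronecker-sum quadratic loss on dense tensors of order $N$, a polynomial-time algorithm comes within a factor $1+\epsilon$ of the best tensor with mode ranks at most $r$, using mode ranks $O(N^4r^2/\epsilon^3)$. In exact arithmetic we also obtain rank $O(r\sqrt{\log 2\kappa}/\epsilon^2)$ for matrices, and no increase in rank when $N,r,\epsilon$ are fixed. Two lower bounds for matrices delimit these results. Unless P = NP, the rank must in general grow by a constant factor. Unless FPT = W[1], a third Kronecker term in the Hessian rules out every computable rank bound that depends only on $r$.

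## 1 Introduction

Climate and social activity records have two kinds of structure. A few latent patterns explain most of their variation, and neighboring measurements tend to agree. Bahadori, Yu and Liu [1] call these global and local consistency. They combine a rank constraint with a Laplacian penalty, aiming at a model that handles space, time and variables together and can be optimized with a guarantee.

Their Laplacian acts on space alone, and the method depends on this. One penalty can be absorbed by a linear map on one mode, which preserves rank. If we also ask for smoothness in time, the Hessian becomes a Kronecker *sum*, and in general no modewise change of variables removes it. The singular value decomposition (SVD) and its higher-order version [2] then lose their guarantees. Such sums also arise in learning on product graphs [3], in Lyapunov equations [4, 5], and in low rank approximation in Sobolev norms [6, 7].

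Several approaches are available. Riemannian optimization and rational Krylov iterations seek stationary points [4, 5]. Greedy methods have additive error bounds [1, 8], or require a rank that grows with a condition number [9, 10]. Rescaling by exponential sums multiplies the rank by factors that grow at least logarithmically with the spectral range [7]. The problem is also a case of weighted low rank approximation, which is NP-hard in general [11]. The algorithms of [12, 13] depend on the rank of the weight matrix. Here the weights are $\sqrt{a_i+b_j}$, whose numerical rank again grows with the spectral range. To our knowledge, no polynomial-time method was known to achieve a relative error bound with a rank independent of the Laplacians and the dimensions.

We give such a method for every positive definite Kronecker sum. We show that the factors of a nearly optimal tensor can be cut along the spectrum into a few pieces, each lying in a subspace that we can compute in advance. The cuts depend on the unknown optimum, but dynamic programming finds a set that is good enough. Together with two hardness results, this gives the following picture for matrices, at fixed accuracy and with no bound on the conditioning.

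| Positive semidefinite Kronecker terms in the Hessian | Rank needed to compete with rank $r$ in polynomial time |
|---|---|
| One | $r$ (classical) |
| Two | $O(r^2)$ suffices; $(1+c)r$ does not, for some $c>0$, unless P = NP |
| Three | No computable function of $r$ suffices, unless FPT = W[1] |

## 2 Tensor formulation with several Laplacians

### 2.1 Cokriging

Let $\mathcal Z$ be a location × time × variable tensor, observed at the locations in a set $\Omega$. Let $L_1,L_2,L_3$ be graph Laplacians on its modes, and write $\times_n$ for multiplication along mode $n$. With $\mu_n\ge0$, consider

$$\|\mathcal W_\Omega-\mathcal Z_\Omega\|_F^2+\sum_{n=1}^3\mu_n\langle \mathcal W,\mathcal W\times_nL_n\rangle. \tag{1}$$

The objective of [1] is the case $\mu_2=\mu_3=0$. The quadratic part of (1) is the Kronecker sum of $I_\Omega+\mu_1L_1$, $\mu_2L_2$ and $\mu_3L_3$. It is positive definite if $\mu_1>0$ and every component of the spatial graph contains an observed location.

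### 2.2 Forecasting

For one variable, let $Y$ contain the lagged observations and $Z$ the responses. We add to the forecasting objective of [1] a second penalty, given by a matrix $\Gamma\succeq0$:

$$\|WY-Z\|_F^2+\mu\operatorname{tr}\big((WY)^\top L_1WY\big)+\operatorname{tr}(W\Gamma W^\top). \tag{2}$$

This covers ridge penalties and smoothness of the predictions in time. Writing $A\otimes B$ for the map $W\mapsto AWB$, the quadratic part is $(I+\mu L_1)\otimes YY^\top+I\otimes\Gamma$.

Any positive definite operator $A_1\otimes B_1+A_2\otimes B_2$ with positive semidefinite factors reduces to a Kronecker sum. First add a small multiple of $I$ to $A_2$ and $B_1$, changing the quadratic form by a factor of at most $1+\epsilon$. Then make the rank-preserving substitution $W'=A_2^{1/2}WB_1^{1/2}$.

### 2.3 Unified framework

Let $N\ge2$, $\mathcal X\in\mathbb R^{d_1\times\cdots\times d_N}$ and $D=\sum_nd_n$. Given symmetric matrices $H_n$, define

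$$H\mathcal W=\sum_{n=1}^N\mathcal W\times_nH_n,\qquad \mathcal L(\mathcal W)=\langle\mathcal W-\mathcal X,H(\mathcal W-\mathcal X)\rangle. \tag{3}$$

We assume $H\succ0$. After completing the square, each objective above is a loss of this kind plus a nonnegative constant. A relative guarantee for $\mathcal L$ therefore also holds for the objective.

Write $\mathcal W_{(n)}$ for the mode-$n$ unfolding. Its columns are the mode-$n$ fibers, and its rank is the mode-$n$ rank. Let $\mathcal T_r$ be the set of tensors with all mode ranks at most $r$, and put

$$\mathrm{OPT}_r=\min_{\mathcal S\in\mathcal T_r}\mathcal L(\mathcal S).$$

The set $\mathcal T_r$ contains all tensors of CP rank at most $r$. It also contains those whose mode ranks sum to at most $r$, which is the constraint in [1].

By moving multiples of $I$ between the $H_n$, we may give each of them smallest eigenvalue $\lambda_{\min}(H)/N$. We work in their orthonormal eigenbases, with eigenvalues $\lambda_n(1),\dots,\lambda_n(d_n)>0$. Then

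$$\mathcal L(\mathcal W)=\sum_{\mathbf i}\Lambda(\mathbf i)(\mathcal W_{\mathbf i}-\mathcal X_{\mathbf i})^2,\qquad \Lambda(\mathbf i)=\sum_n\lambda_n(i_n). \tag{4}$$

The input tensor is dense. By *exact arithmetic* we mean real arithmetic with exact eigenvalue computations.

## 3 Low rank tensor learning without a condition number

The algorithm has three parts: (i) two truncated SVDs give a subspace for each mode, (ii) these subspaces are used to fit the entries belonging to each spectral interval, and (iii) a dynamic program selects the intervals. Throughout, $0<\epsilon\le1$ and $h=\lceil12N/\epsilon\rceil$.

**Truncation with spare rank.** We start from a standard fact, of the kind used for dimension reduction in [14].

**Lemma 1.** *Let $\Pi$ be the orthogonal projector onto the leading $(k+1)r$ left singular vectors of a matrix $Z$, or onto its column space if that is smaller. For every matrix $S$ of rank at most $r$,*

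$$\text{(a)}\quad r\|(I-\Pi)Z\|_2^2\le\tfrac1k\|Z-S\|_F^2,\qquad \text{(b)}\quad\|Z-\Pi S\|_F^2\le\big(1+\tfrac1k\big)\|Z-S\|_F^2.$$

Appendix A contains the proof.

**Cutting the factors along the spectrum.** Fix a mode $n$ and let $X=\mathcal X_{(n)}$. Let $A$ be the diagonal matrix of row weights $\lambda_n(i_n)$, and $B$ that of column weights $\sum_{k\ne n}\lambda_k(i_k)$. For $W=\mathcal W_{(n)}$,

$$\mathcal L(\mathcal W)=\|A^{1/2}(W-X)\|_F^2+\|(W-X)B^{1/2}\|_F^2. \tag{5}$$

Either term alone can be minimized under a rank constraint by an SVD. Let $X^A$ and $X^B$ be the two minimizers of rank at most $(h^2+1)r$, and define

$$F_n=\operatorname{col}(X^A)+\operatorname{col}(X^B).$$

The *spectrum* is the ordered set of all the values $\lambda_n(i)$. An *interval* is a set of consecutive elements of it. For an interval $I$, let $F_n|_I$ be the subspace obtained from $F_n$ by zeroing the coordinates $i$ with $\lambda_n(i)\notin I$. Call a tensor *adapted to $I$* if, for every $n$, its mode-$n$ fibers lie in $F_n|_I$ after the same coordinates are zeroed.

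**Lemma 2.** *For every $\mathcal S\in\mathcal T_r$ there are a tensor $\mathcal S'$ and a partition of the spectrum into at most $Nrh+1$ intervals with the following properties. No mode rank of $\mathcal S'$ exceeds that of $\mathcal S$, the tensor $\mathcal S'$ is adapted to every interval of the partition, and*

$$\mathcal L(\mathcal S')\le(1+1/h)^{6N}\mathcal L(\mathcal S).$$

The proof, in Appendix B, begins with the optimality condition behind rational Krylov methods [5]. Each optimal factor is a blend of two vectors, one preferred by each term of (5). Both vectors can be moved into $F_n$ at small cost. The blending coefficient is monotone along the spectrum, and $h$ steps approximate it well enough however wide the spectrum is.

**Fitting one interval.** To search over partitions, we need a cost that is additive over intervals. Define the *shell* of $I$ by

$$\Sigma_I=\{\mathbf i:\ \max_n\lambda_n(i_n)\in I\},$$

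and let $\mathcal L_I$ be the part of the sum (4) taken over $\Sigma_I$. The shells of a partition of the spectrum partition the tensor's entries.

Let $t=\min I$. In each mode, divide the coordinates with eigenvalue below $t$ into the *bins*

$$J_{n,j}=\{i:\ (j-1)t/h\le\lambda_n(i)<jt/h\},\qquad j=1,\dots,h.$$

Round the eigenvalues in $J_{n,j}$ down to $(j-1)t/h$, and let $\widetilde\Lambda$ be the resulting weights. The entries of $\Sigma_I$ with $i_n\in J_{n,j}$ form a submatrix of $\mathcal X_{(n)}$, on which $\widetilde\Lambda$ depends only on the column. Multiply its columns by $\widetilde\Lambda^{1/2}$. Let $G_{n,j}\subseteq\mathbb R^{d_n}$, supported on $J_{n,j}$, be the range of the projector that Lemma 1 assigns to this matrix with $k=h$. Finally, set

$$E_n(I)=F_n|_I\oplus\bigoplus_{j=1}^hG_{n,j},\qquad c(I)=\min_{\mathcal W\in E_1(I)\otimes\cdots\otimes E_N(I)}\mathcal L_I(\mathcal W). \tag{6}$$

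This is a linear least squares problem, and it does not depend on the other intervals.

**Lemma 3.** *If $\mathcal S\in\mathcal T_r$ is adapted to $I$, then $c(I)\le(1+1/h)^{2N}\mathcal L_I(\mathcal S)$.*

**Selecting the intervals.** The remaining task is a one-dimensional segmentation problem.

---

**Algorithm 1** Low rank tensor learning by spectral segmentation

1. **Input:** $\mathcal X$, $H_1,\dots,H_N$, rank $r$, accuracy $\epsilon$.
2. Diagonalize the $H_n$ and compute $F_1,\dots,F_N$.
3. For every interval $I$, solve (6). Let $\mathcal W_I$ be a minimizer with its entries outside $\Sigma_I$ set to zero.
4. By dynamic programming, find a partition $\mathcal P$ into at most $Nrh+1$ intervals that minimizes $\sum_{I\in\mathcal P}c(I)$.
5. **Output:** $\widehat{\mathcal W}=\sum_{I\in\mathcal P}\mathcal W_I$, expressed in the original bases.

---

**Theorem 4.** *For every loss (3) with $H\succ0$, Algorithm 1 runs in polynomial time in exact arithmetic, and its output satisfies*

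$$\mathcal L(\widehat{\mathcal W})\le(1+\epsilon)\,\mathrm{OPT}_r,\qquad \operatorname{rank}\widehat{\mathcal W}_{(n)}\le8Nh^3r^2=O(N^4r^2/\epsilon^3)\quad\text{for all }n.$$

*For rational input the same holds with polynomial bit complexity, with a larger absolute constant in the rank bound.*

Lemma 3 and Theorem 4 are proved in Appendix C. Neither bound involves the dimensions, the graphs or the regularization parameters, and nothing is assumed about $\mathcal X$.

**Smaller ranks.** If $H$ is moderately conditioned, a factor $\log\kappa$ can be smaller than the extra factor $r$ above. For matrices we improve the logarithmic bound as well.

**Theorem 5.** *Let $N=2$, and let $H\succ0$ in (3) have condition number $\kappa$. In polynomial time in exact arithmetic, one can find a matrix of rank $O(r\sqrt{\log2\kappa}/\epsilon^2)$ with loss at most $(1+\epsilon)\mathrm{OPT}_r$.*

For small ranks, the constraint can be met exactly.

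**Theorem 6.** *Fix $N,r,\epsilon$. Let $\mathcal C\subseteq\mathcal T_r$ be defined by upper bounds on the mode ranks or on their sum. For every loss (3) with $H\succ0$, one can find $\mathcal W\in\mathcal C$ with $\mathcal L(\mathcal W)\le(1+\epsilon)\min_{\mathcal C}\mathcal L$ in polynomial time in exact arithmetic.*

Both proofs are in Appendix D. Results like Theorem 6 are known for the Frobenius loss [15]. For $N=2$, the loss depends on the factors through $O(r^2)$ quadratic forms, so the methods of [16] also apply. That argument is not available for $N\ge3$.

## 4 Lower bounds

We now consider matrix losses $\langle W-X,H(W-X)\rangle$ with rational data and $H\succ0$. The rank $r$ is part of the input. Our first result shows that some increase in rank is necessary, even if a very large error is allowed.

**Theorem 7.** *There is a constant $c>0$ such that, for every fixed $k$, it is NP-hard to find a matrix of rank at most $(1+c)r$ with loss at most $2^{D^k}\mathrm{OPT}_r$. This holds for $H=I+L_1\otimes I+I\otimes L_2$, where $L_1,L_2$ are weighted graph Laplacians.*

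The proof, in Appendix E, uses two Kronecker terms to express a completion problem in which only diagonal entries are free. Related diagonal completion problems were shown to be hard in [17].

Our second result shows that Theorem 4 does not survive one more term.

**Theorem 8.** *Let $f$ be computable and $k$ fixed. Unless FPT = W[1], no polynomial-time algorithm finds a matrix of rank at most $f(r)$ with loss at most $2^{D^k}\mathrm{OPT}_r$ for all $H=\sum_{j=1}^3A_j\otimes B_j\succ0$ with $A_j,B_j\succeq0$.*

The proof is in Appendix F. Both reductions use weights of exponential size and polynomial bit length.

## 5 Conclusion

Local consistency can be imposed on every mode of a low rank model while keeping a global relative-error guarantee that is independent of the Laplacians. For matrix losses, under standard complexity assumptions, two Kronecker terms is the most for which such a guarantee is possible. We have not determined the best rank: a gap remains between $(1+c)r$ and $O(r^2)$. Our constants are large, and we make no claim about empirical speed. A version for tensors given in compressed form would also be of interest.

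## A Proof of Lemma 1

Let $\sigma=\|(I-\Pi)Z\|_2$. The Eckart–Young theorem gives

$$\|Z-S\|_F^2\ge\sum_{j>r}\sigma_j(Z)^2\ge kr\sigma^2,$$

which is (a). Applied to $(I-\Pi)Z$, it gives

$$\|(I-\Pi)(Z-S)\|_F^2\ge\|(I-\Pi)Z\|_F^2-r\sigma^2.$$

Adding $\|\Pi(Z-S)\|_F^2$ to both sides yields $\|Z-S\|_F^2\ge\|Z-\Pi S\|_F^2-r\sigma^2$. Now (b) follows from (a). ∎

## B Proof of Lemma 2

We first modify a single mode $n$, using the notation of (5). Let $S=\mathcal S_{(n)}$ and $a_i=A_{ii}$.

**Separating the factors.** Choose an orthonormal basis $V=(v_l)$ of the row space of $S$ such that $V^\top BV=\operatorname{diag}(t_l)$. It has at most $r$ vectors, and each $t_l$ is positive. The vectors $\tilde v_l=B^{1/2}v_l/\sqrt{t_l}$ are also orthonormal. Apply Pythagoras' theorem to the first term of (5) with the $v_l$, and to the second with the $\tilde v_l$. For every $U=(u_l)$ we obtain

$$\mathcal L(UV^\top)=c_0+\sum_l\Big(\|A^{1/2}(u_l-Xv_l)\|^2+t_l\|u_l-XBv_l/t_l\|^2\Big), \tag{7}$$

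where $c_0\ge0$ does not depend on $U$.

**Moving the targets into $F_n$.** Put $f_l=X^Av_l$ and $g_l=X^BBv_l/t_l$. Both lie in $F_n$. Define

$$\Phi(U)=c_0+\sum_l\Big(\|A^{1/2}(u_l-f_l)\|^2+t_l\|u_l-g_l\|^2\Big).$$

The squared weighted distance between the targets in (7) and those in $\Phi$ is

$$\sum_l\Big(\|A^{1/2}(X-X^A)v_l\|^2+\|(X-X^B)B^{1/2}\tilde v_l\|^2\Big).$$

Apply Lemma 1(a) with $k=h^2$ to $A^{1/2}X$ and to $XB^{1/2}$. By (5), this sum is at most $\mathcal L(S)/h^2$. The triangle inequality then gives

$$\Big|\sqrt{\mathcal L(UV^\top)}-\sqrt{\Phi(U)}\Big|\le\frac{\sqrt{\mathcal L(S)}}h\qquad\text{for all }U. \tag{8}$$

**Rounding.** The function $\Phi$ separates over the entries of $U$. If $u_l(i)=f_l(i)+\theta\,(g_l(i)-f_l(i))$, this entry contributes

$$(a_i+t_l)\big[\theta^*(1-\theta^*)+(\theta-\theta^*)^2\big]\big(g_l(i)-f_l(i)\big)^2,\qquad\theta^*=\frac{t_l}{a_i+t_l}.$$

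The choice $\theta=\theta^*$ gives the minimum over $u_l(i)$. Round $\theta^*$ to a multiple of $1/h$, downward if $\theta^*\le1/2$ and upward otherwise, and call the result $\theta_l(a_i)$. The rounding error is at most $1/h$. It is also at most $\min(\theta^*,1-\theta^*)\le2\theta^*(1-\theta^*)$. Hence its square is at most $(2/h)\theta^*(1-\theta^*)$.

The resulting matrix $U'$ therefore satisfies

$$\Phi(U')\le(1+2/h)\min\Phi\le(1+1/h)^2\Phi(SV).$$

Using (8) at $U'$ and at $SV$,

$$\sqrt{\mathcal L(U'V^\top)}\le\big[(1+1/h)^2+1/h\big]\sqrt{\mathcal L(S)}\le(1+1/h)^3\sqrt{\mathcal L(S)}. \tag{9}$$

Each $\theta_l$ is monotone and takes at most $h+1$ values, so it has at most $h$ jumps. On an interval $I$ where $\theta_l$ is constant, $u'_l$ agrees with a fixed linear combination of $f_l$ and $g_l$. Its restriction then lies in $F_n|_I$. Thus $rh$ cuts suffice for mode $n$, and further cuts preserve the property.

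**All modes.** Since $V$ spans the row space of $S$, we have $U'V^\top=MS$ for some matrix $M$. The new tensor is therefore $\mathcal S\times_nM$. This operation increases no mode rank, and it does not enlarge the span of the fibers in any other mode. We may thus treat the modes in turn without undoing earlier steps. Taking all of the at most $Nrh$ cuts, and applying (9) $N$ times, proves the lemma. ∎

## C Proofs of Lemma 3 and Theorem 4

**Lemma 3.** Let $\widetilde{\mathcal L}_I$ be $\mathcal L_I$ with the weights $\widetilde\Lambda$. On $\Sigma_I$ we have $\widetilde\Lambda\ge t$ and $0\le\Lambda-\widetilde\Lambda\le Nt/h$. Hence

$$\widetilde{\mathcal L}_I\le\mathcal L_I\le(1+N/h)\widetilde{\mathcal L}_I. \tag{10}$$

Let $\Pi_n$ be the block diagonal matrix that is the identity on coordinates with eigenvalue in $I$, the orthogonal projector onto $G_{n,j}$ on each bin $J_{n,j}$, and zero on coordinates with eigenvalue above $I$.

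Apply $\Pi_n$ along mode $n$ of any tensor in $\mathcal T_r$. The result remains in $\mathcal T_r$. Entries of $\Sigma_I$ with $\lambda_n(i_n)\in I$ are unchanged. The other entries of $\Sigma_I$ are partitioned by the submatrices that define the $G_{n,j}$. On each submatrix, the tensor has rank at most $r$, and column scaling commutes with the projection. Lemma 1(b) shows that $\widetilde{\mathcal L}_I$ grows by a factor of at most $1+1/h$.

Because $\mathcal S$ is adapted to $I$, the tensor $\mathcal S\times_1\Pi_1\cdots\times_N\Pi_N$ lies in $\bigotimes_nE_n(I)$. By (10),

$$c(I)\le(1+N/h)(1+1/h)^N\mathcal L_I(\mathcal S)\le(1+1/h)^{2N}\mathcal L_I(\mathcal S).\qquad∎$$

**Theorem 4: loss.** Apply Lemma 2 to an optimal tensor, and Lemma 3 to each interval of the resulting partition. This partition is a candidate in step 4. Since shells partition the entries,

$$\mathcal L(\widehat{\mathcal W})=\sum_{I\in\mathcal P}c(I)\le(1+1/h)^{8N}\mathrm{OPT}_r\le e^{2\epsilon/3}\mathrm{OPT}_r\le(1+\epsilon)\mathrm{OPT}_r.$$

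**Rank.** The summands of $E_n(I)$ are supported on disjoint sets of coordinates, namely the bins and the coordinates with eigenvalue in $I$. The shell $\Sigma_I$ is a union of products of these sets. Zeroing the entries outside $\Sigma_I$ therefore keeps a tensor in $\bigotimes_nE_n(I)$. So the mode-$n$ rank of $\mathcal W_I$ is at most

$$\dim E_n(I)\le2(h^2+1)r+h(h+1)r\le4h^2r.$$

Summing over at most $Nrh+1\le2Nrh$ intervals gives the stated bound.

**Time.** There are at most $D^2$ intervals. Each requires at most $D$ SVDs, one per nonempty bin, and a least squares problem with at most $\prod_nd_n$ unknowns. The dynamic program stores the best cost for each initial segment of the spectrum and each number of intervals. It takes $O(D^3)$ operations.

**Rational input.** Each $H_n\succ0$ can be replaced, within a factor $1+\epsilon$ in the semidefinite order, by a matrix with rational orthonormal eigenvectors and with eigenvalues that are squares of rationals. Polynomially many bits suffice. Every matrix $Z$ to which we apply Lemma 1 then has rational $ZZ^\top$.

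The proof of Lemma 1 remains valid for any orthogonal projector $\Pi$ of rank at most $q=(2k+1)r$ with $\|(I-\Pi)Z\|_2^2\le2\sigma_{q+1}(Z)^2$. If $\sigma_{q+1}(Z)=0$, use the projector onto the column space. Otherwise $\sigma_{q+1}(Z)$ is at least $2^{-\mathrm{poly}}$, and an eigendecomposition to polynomially many bits gives a rational $\Pi$.

Use such projectors for $G_{n,j}$, for $X^A=A^{-1/2}\Pi A^{1/2}X$, and for $X^B=\Pi X$. All other steps are rational. Dividing $\epsilon$ by a constant completes the proof. ∎

## D Proofs of Theorems 5 and 6

**Theorem 5.** All eigenvalues lie in $[\lambda_0,2\kappa\lambda_0]$, where $\lambda_0=\lambda_{\min}(H)/2$. Put $\nu=\lceil\sqrt{\log2\kappa}\rceil$. Cover this range by at most $3h\nu^2$ consecutive *cells* of the form $[s,(1+1/h)s)$. Group them into at most $3\nu$ intervals, each containing at most $h\nu$ cells. We identify a cell or interval with the rows or columns whose eigenvalues it contains.

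The shell of an interval $I$ consists of the block $I\times I$ and at most $2h$ blocks pairing $I$ with a bin. Round the eigenvalues in bins as in Section 3. Split $I\times I$ into strips $I\times J$, one for each cell $J$, and on each strip round the column eigenvalues down to the left endpoint of $J$. The rounded loss satisfies $\widetilde{\mathcal L}\le\mathcal L\le(1+1/h)\widetilde{\mathcal L}$. On every strip and every bin block, the weight now depends on only one of the two indices.

Consider the matrices with these two properties:

- Each bin block has rank at most $r$.
- Each strip $I\times J$ is a matrix with columns in $F_1|_I$ plus a remainder $R_J$, and $\sum_J\operatorname{rank}R_J\le K:=rh^2\nu$, summed over all cells.

We can minimize $\widetilde{\mathcal L}$ over this class exactly. On each bin block, take a weighted SVD. On each strip, project the columns of $X$ onto $F_1|_I$ in that strip's inner product. Then keep the $K$ largest singular components among all the weighted residuals. The minimizer has rank at most

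$$3\nu\big(2hr+2(h^2+1)r\big)+K\le13h^2\nu r.$$

Apply the single-mode construction of Appendix B to an optimal matrix, obtaining $S'=U'V^\top$. Let $k_I$ count the indices $l$ for which $\theta_l$ is not constant on $I$. Then $\sum_Ik_I\le rh$. Every strip of $S'$ in $I\times I$ has a remainder of rank at most $k_I$, so the remainders have total rank at most $h\nu\cdot rh=K$. Thus $S'$ belongs to the class. By (9), the output has loss at most $(1+1/h)^7\mathrm{OPT}_r\le(1+\epsilon)\mathrm{OPT}_r$. ∎

**Theorem 6.** Apply Lemma 2 to a minimizer over $\mathcal C$. The resulting tensor is still in $\mathcal C$ and is within a factor $1+\epsilon$ of optimal. For some partition $\mathcal P$ with at most $Nrh$ cuts, it lies in

$$\bigotimes_{n=1}^N\ \bigoplus_{I\in\mathcal P}F_n|_I.$$

Enumerate the at most $D^{Nrh}$ such partitions. The dimension of each space is bounded in terms of $N,r,\epsilon$. In modewise bases, the rank constraints become vanishing conditions on minors of the core tensor. We must therefore minimize a positive definite quadratic in a bounded number of variables over a real algebraic set of bounded description. Real quantifier elimination does this in a bounded number of exact operations [18]. Return the best solution found. ∎

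## E Proof of Theorem 7

Let $\tau$ denote the vertex cover number. For some $\gamma>0$, it is NP-hard to distinguish cubic graphs with $\tau\le s$ from those with $\tau>(1+\gamma)s$ [19]. Suppose the graph has $n$ vertices and $m$ edges. Since $\tau\ge m/3$, we may assume $s\ge m/3$. Put $r=m+s$ and $c=\gamma/4$, so that $(1+c)r\le m+(1+\gamma)s$.

**Construction.** Orient the edges. For an edge $e=(u,v)$, let column $e$ of $B_0$ be $\mathbf e_u$, and let column $e$ of $B_1$ be $\mathbf e_v-\mathbf e_u$. Define

$$M(x)=\begin{pmatrix}\operatorname{diag}(x)&-I\\B_0&B_1\end{pmatrix},\qquad C(x)=B_0+B_1\operatorname{diag}(x).$$

Then $\operatorname{rank}M(x)=m+\operatorname{rank}C(x)$, and column $e$ of $C(x)$ is $(1-x_e)\mathbf e_u+x_e\mathbf e_v$.

Assign positive integers $p_i$ to the rows and $q_j$ to the columns, each at most $3m+n$. The row and column containing $x_e$ receive the same integer, and there are no other coincidences. Let $\alpha$ be the least integer with $\alpha^2\ge2m\cdot2^{(6m+2n)^k}$, and put $\beta=2^{n+6}\alpha^2$. Use the loss

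$$\mathcal L(W)=\sum_{i,j}\big(\beta^{2(p_i-q_j)}+\beta^{2(q_j-p_i)}\big)\big(W-M(0)\big)_{ij}^2.$$

The weight is $2$ at the positions of the $x_e$ and at least $\beta^2$ elsewhere.

**A small cover gives a small loss.** Given a cover of size at most $s$, choose $x\in\{0,1\}^m$ so that each column of $C(x)$ is the basis vector of a covering vertex. Then $\operatorname{rank}M(x)\le r$, so $\mathrm{OPT}_r\le2m$.

**A small loss forces a large rank.** Suppose $\mathcal L(W)\le\alpha^2$. Then $W=M(x)+E$ with $\|x\|_\infty\le\alpha$ and $\|E\|_F\le\delta:=\alpha/\beta$. Every $w=(z,y)$ in the left kernel of $W$ satisfies

$$\|z-B_1^\top y\|\le\delta\|w\|,\qquad\|\operatorname{diag}(x)z+B_0^\top y\|\le\delta\|w\|.$$

Since $\|B_1\|_2\le3$ and $\delta\le1/2$, the first inequality gives $\|w\|\le8\|y\|$. Thus $w\mapsto y$ is injective on the kernel. The two inequalities together give $\|C(x)^\top y\|\le16\alpha\delta\|y\|$.

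Let the columns of $Y\in\mathbb R^{n\times\ell}$ be an orthonormal basis of the image, where $\ell=m+n-\operatorname{rank}W$. The rows $Y_u$ have norm at most one, and for each edge $e=(u,v)$,

$$\|(1-x_e)Y_u+x_eY_v\|\le16\alpha\delta.$$

By the Cauchy–Binet formula, some $\ell$ rows have determinant at least $2^{-n/2}$ in absolute value. Suppose these rows included both ends of an edge $e$. One of $|x_e|$ and $|1-x_e|$ is at least $1/2$, so a row operation and Hadamard's inequality would bound the determinant by $32\alpha\delta=2^{-n-1}$. This is a contradiction. The rows therefore index an independent set, so $\ell\le n-\tau$ and $\operatorname{rank}W\ge m+\tau$.

**Laplacian form.** Substitute $W_{ij}=\beta^{p_i+q_j}W'_{ij}$. This preserves rank and turns the weights into

$$1+\big(\beta^{4p_i}-\tfrac12\big)+\big(\beta^{4q_j}-\tfrac12\big).$$

Represent row $i$ by two nodes joined by an edge of weight $(\beta^{4p_i}-\frac12)/2$. Its Laplacian has eigenvector $(1,-1)/\sqrt2$ with eigenvalue $\beta^{4p_i}-\frac12$. Treat the columns likewise, and embed the target using these eigenvectors. Its entries remain rational. Projecting any solution onto their spans increases neither rank nor loss, so both conclusions above still hold.

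The final instance has $D=6m+2n$ and polynomial bit length. An algorithm as in the theorem returns loss at most $\alpha^2$ when $\tau\le s$. When $\tau>(1+\gamma)s$, no matrix of rank at most $(1+c)r$ has such a loss. The algorithm would therefore distinguish the two cases. ∎

## F Proof of Theorem 8

Unless FPT = W[1], for no computable $f$ can a polynomial-time algorithm distinguish set systems with a cover of size at most $r$ from those whose covers all have size greater than $f(r)$. This holds already for dominating sets [20].

Let the sets be $T_1,\dots,T_m\subseteq\{1,\dots,n\}$. Index the rows of $W$ by $s\in\{1,\dots,m\}$ and its columns by pairs $(s',e)$ with $e\in T_{s'}$. Let $\alpha$ be the least integer with $\alpha^2\ge2n\cdot2^{D^k}$, put $\beta=4m\alpha$, and define

$$Q(W)=\sum_{s,(s',e)}\big(\beta^{2(s-s')}+\beta^{2(s'-s)}\big)W_{s,(s',e)}^2+\beta^2\sum_{e=1}^n\Big(1-\sum_s\sum_{s':\,e\in T_{s'}}W_{s,(s',e)}\Big)^2.$$

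The first sum contributes two Kronecker terms with positive diagonal factors. The second contributes $\beta^2\mathbf 1\mathbf 1^\top\otimes RR^\top$, where $R$ is the incidence matrix between the columns $(s',e)$ and the elements $e$. Thus $Q$ is a loss of the required form plus a nonnegative constant.

Given a cover of size at most $r$, assign each element $e$ to one covering set $s$ and put $W_{s,(s,e)}=1$, with all other entries zero. This matrix has rank at most $r$ and $Q(W)=2n$. An algorithm as in the theorem therefore returns a matrix of rank at most $f(r)$ with $Q\le\alpha^2$.

Conversely, suppose $Q(W)\le\alpha^2$. Write $W=W_0+E$, where $W_0$ keeps the entries with $s=s'$. Then $\|E\|_F\le\delta:=1/(4m)$. For each element $e$, the inner double sum in $Q$ is at least $1-\delta$, and $E$ contributes at most $m\delta$ to it. The contribution of $W_0$ is therefore at least $1/2$. Hence some $s$ with $e\in T_s$ has $W_{s,(s,e)}\ge1/(2m)$.

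The rows of $W_0$ with norm at least $1/(2m)$ thus index a cover. The rows of $W_0$ have disjoint supports, so their nonzero norms are its nonzero singular values. Since $\|E\|_2<1/(2m)$, Weyl's inequality shows that $\operatorname{rank}W$ is at least the size of this cover. Testing whether the output has $Q\le\alpha^2$ therefore distinguishes the two cases. ∎
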